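# Causal Inference Under Threshold Manipulation with One Lagged Outcome: Nonparametric Identification and Optimal Rates Under Diffusion Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward for spending above a threshold distorts the spending distribution, and its causal effect depends on what would have been observed near the threshold without it. Cross-sectional methods usually extrapolate this counterfactual from a parametric or analytic density, because smoothness alone cannot identify it. We show that one linked pre-promotion observation can replace this extrapolation. We assume that untreated spending moves between the two periods as an unknown time-homogeneous scalar diffusion with natural boundaries, run for an independent random time with unknown law. Manipulation is confined to a bounded window and is otherwise arbitrary. If lagged spending has a positive density, the whole conditional counterfactual distribution is then identified, even when the window is unknown and the diffusion's scale and speed densities are discontinuous.

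For estimation, we further assume a known window, a uniformly elliptic diffusion whose coefficients are bounded together with $\beta\ge6$ derivatives, and regularity of the random time and of the density of lagged spending. We prove that the counterfactual is Lipschitz stable in weak norms. A two-step Bayesian procedure consequently attains the rate $n^{-1/2}$ for the effect on spending, simultaneously over all subgroups defined by intervals of lagged spending in a bounded range. For the share of bunching customers, the minimax rate is exactly $n^{-(\beta+1)/(2\beta+5)}$. The same rate holds for the average effect on bunching customers, provided that they all cross the threshold and are not rare.

## 1 Introduction

Firms and governments often attach a reward to a threshold, and they want to know how much behavior it changes and for whom. Regression discontinuity designs are unreliable when people choose their side of the threshold (McCrary 2008). Bunching methods instead compare the observed distribution with a counterfactual one (Saez 2010; Kleven and Waseem 2013). Kubota and Sugasawa (2025) adapted this approach to marketing, where responses spread over a wide window. They fit a Singh–Maddala density outside the window, add a skew-normal component inside it, and give a root-$n$ posterior contraction theorem for the case where both families are correct. They then estimate effects for subgroups formed from the previous month's spending.

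However, the counterfactual inside the window comes entirely from the assumed family. A smooth rearrangement of counterfactual mass within the window can be offset by a change in manipulation, leaving the data unchanged (see Blomquist et al. 2021). Analyticity restores identification (Pollinger 2023; Song 2025), but it rules out local features of the density, and analytic continuation is ill-conditioned (Trefethen 2020). We ask whether the same two months of data can give root-$n$ subgroup effects without a parametric family or analyticity.

To answer this question, we use the previous month's spending as a source of identification. The main idea is that customers who *start* inside the window and *end* outside it are observed without distortion. Under diffusion dynamics, their movements reveal the dynamics inside the window. The missing part of the counterfactual then solves a wave equation, for which continuation is well posed.

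We obtain three results.

1. **Identification.** Suppose that untreated spending follows a time-homogeneous diffusion with natural boundaries and an independent random clock, that lagged spending has a positive density, and that manipulation stays in some bounded window. Then the conditional counterfactual distribution is identified (Theorem 1). No control group, stationarity or smoothness is needed, and the counterfactual density can have essentially any shape inside the window (Proposition 1).
2. **Root-$n$ subgroup effects.** With a known window, bounded elliptic coefficients having $\beta\ge6$ bounded derivatives, and regularity of the clock and the lagged density, the inverse problem is Lipschitz stable (Theorem 2). Over a bounded range of lagged spending, this gives root-$n$ estimation, posterior contraction and honest confidence bands for subgroup effects (Theorem 3). The width of the window affects only the constants.
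3. **The exact rate for the effect on bunching customers.** In the same class, if responding customers cross the threshold and are not rare, their share and their average effect have minimax rate $n^{-(\beta+1)/(2\beta+5)}$ (Theorems 3 and 4). The added spending is thus strictly easier to learn than the number of customers who generate it.

## 2 Related Work

This section reviews identification in bunching designs and inference for diffusions. Under Lipschitz or shape restrictions, bunching parameters are only partially identified (Bertanha, McCallum, and Seegert 2023; Goff 2026). The former paper also obtains point identification from semiparametric censoring models with covariates. Huang (2026) derives the minimax risk over Hölder classes and shows that it does not vanish at a fixed small kink. Pollinger (2023) and Song (2025) obtain point identification from analyticity.

The closest design is the dynamic bunching method of Marx (2024), from which we take the idea of comparing movements across initial levels in a panel. Such comparisons need a specification of how the growth distribution varies with the initial level. Here drift and volatility are unknown functions of the level, and their values inside the window need not resemble those outside.

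Hansen and Scheinkman (1995) used the commutation of a generator with its transition operator as a moment condition. Hansen, Scheinkman, and Touzi (1998) identified scalar diffusions spectrally. Gobet, Hoffmann, and Reiß (2004) found low-frequency minimax rates, which Chorowski and Trabs (2016) extended to random sampling times. These spectral methods use eigenfunctions of the full transition operator. Those are unavailable here, because any transition ending in the window may be distorted. We instead combine reversibility with the duality of Siegmund (1976) and Cox and Rösler (1984). The link between commuting kernels and wave equations is also classical (see Bakry and Huet 2008). What is new, to our knowledge, is the recovery of the generator and the kernel from the undistorted part of the kernel, its stability, and the resulting rates.

## 3 Diffusion Modeling of Threshold Manipulation

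### 3.1 Causal Effects with a Lagged Outcome

Let $X\in\mathbb R$ be a customer's log spending before the promotion. Let $Y(1)$ and $Y(0)$ be log spending in the next period with and without the threshold $K$. We observe $n$ independent copies of $(X,Y)$, where $Y=Y(1)$. The density of $X$ is $\nu$.

Manipulation is confined to a window $N=[l,u]$ around $K$: either $Y(1)=Y(0)$, or both lie in $N$. Who responds, and how far, may depend on $X$, on $Y(0)$ and on unobserved traits. The window may contain several interacting thresholds.

Fix a smooth function $\psi$ with $\psi'>0$. For example, $\psi=\exp$ measures effects in money. For the subgroup $\{X\in A\}$, define
$$
\begin{aligned}
\tau(A)&=\mathbb E\big[\{\psi(Y(1))-\psi(Y(0))\}\mathbf 1_A(X)\big],\\
\pi(A)&=\mathrm P(Y(1)\ge K,\,X\in A)-\mathrm P(Y(0)\ge K,\,X\in A).
\end{aligned}\tag{1}
$$
These are the subgroup's contribution to added spending and its net share of customers moved across the threshold. Dividing by $\mathrm P(X\in A)$ gives conditional versions.

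The *crossing condition* says that every responding customer has $Y(0)<K\le Y(1)$. Under it, $\pi(A)$ is the share of bunching customers, and
$$
\Delta(A)=\tau(A)/\pi(A)
$$
is the average effect on them. We do not assume that bunching customers are a random sample of those in the window.

### 3.2 Diffusion Model for the Counterfactual Distribution

Let $F(x,y)=\mathrm P(Y(0)\le y\mid X=x)$. We assume that $F(x,\cdot)$ is the law of $Z_T$, where $Z$ is a diffusion on $\mathbb R$ started at $x$ and $T>0$ is an independent random time whose law does not depend on $x$. The generator of $Z$ and its dual are
$$
Lf=\frac1m\Big(\frac{f'}s\Big)',\qquad \hat Lf=\frac1s\Big(\frac{f'}m\Big)'.\tag{2}
$$
The speed density $m$, the scale density $s$ and the law of $T$ are all unknown. For smooth $m$ and $s$, put $a=1/(ms)$ and $b=-as'/s$. Then $L=a\partial^2+b\partial$ and $\hat L=\partial(a\partial)-b\partial$.

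The clock $T$ represents unobserved differences in how quickly customers' habits change. The model contains Gaussian autoregressions with a positive coefficient and any intercept. It also contains all normal variance–mean mixtures for growth, and it allows drift and volatility to depend on the level. The next result shows that it places essentially no restriction on the marginal counterfactual density in the window.

**Proposition 1.** *Let $\nu_0$ and $\nu_1$ be probability densities with locally bounded logarithms that agree outside a bounded set. There is a diffusion model satisfying (C2) in Appendix A.1 in which $X$ has density $\nu_0$ and $Y(0)$ has density $\nu_1$.*

The proof is in Appendix A.3. In particular, the counterfactual may have its own peak or jump at $K$, and the two unlinked cross-sections do not identify the effect.

### 3.3 Theoretical Analysis

Linking the two observations changes this conclusion.

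**Theorem 1.** *Assume (C1) and (C2) in Appendix A.1: manipulation stays in a bounded window, $X$ has a positive density, and the diffusion model holds with locally bounded $\log m$ and $\log s$ and natural boundaries. Then the law of $(X,Y)$ determines $F$ on all of $\mathbb R^2$, even if the window is unknown. It therefore determines $\tau(A)$ and $\pi(A)$ for every Borel set $A$.*

The proof is in Appendix A.2. It rests on the representation
$$
F(x,y)=\int_{-\infty}^y k(x,z)m(z)\,dz=\int_x^\infty q(z,y)s(z)\,dz,\tag{3}
$$
in which both $k$ and $q$ are positive and symmetric. The two symmetries give $m$ and $s$ outside the window, up to constants. Movements out of the window, upward and downward, then give two equations for $m$ and $s$ inside it.

In the smooth case, $F$ also solves the wave equation
$$
L_xF=\hat L_yF.\tag{4}
$$
This leads to a quantitative form of Theorem 1. Let $\Theta$ be the class in (C3): $a\ge1/M$, the functions $a,b$ and their first $\beta\ge6$ derivatives are bounded by $M$, and $\mathbb E[T+T^{-\beta}]\le M$. Fix a bounded interval $J$ of lagged spending levels.

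**Theorem 2.** *There are a compact interval $I\supset J\cup[l-3,u+1]$ and a constant $C$, depending only on $\beta,M,N,J$, with the following property. For $\theta,\bar\theta\in\Theta$ and a measurable weight $\omega:\mathbb R\to(0,1]$, put $D=F_\theta-F_{\bar\theta}$ and*
$$
d_\omega=\sup_{x\in I,\ y\in I\setminus N}\frac1{\omega(x)}\Big|\int_K^xD(t,y)\,dt\Big|.
$$
*Then, for every $w$ of bounded variation that vanishes outside $J$ and every $\varphi\in C_c^\infty(l-1,u+1)$,*
$$
\Big|\iint w(x)\varphi(y)D(x,y)\,dx\,dy\Big|\le C\,d_\omega\,\mathrm{TV}(w)\Big\{\|\varphi\|_1+\int\omega\,(|\varphi'|+|\varphi''|)\Big\}.
$$

The proof is in Appendix A.4. The distance $d_\omega$ involves only undistorted outcomes, whereas the left side reaches inside the window. The bound is linear in $d_\omega$ and holds over the whole class. The weight $\omega$ is needed only for the sharp rate for $\pi(A)$.

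## 4 Heterogeneous Treatment Effects via Two-Step Inference

### 4.1 Two-Step Bayesian Procedure

From now on, $N$, $\beta$ and $M$ are known. Any bounded interval containing the true window can serve as $N$. Put
$$
h=n^{-1/(2\beta+5)},\qquad r_n=h^{\beta+1}=n^{-(\beta+1)/(2\beta+5)}.
$$
Let $\omega(x)=h^{1/2}$ for $|x-K|\le h$ and $\omega(x)=1$ otherwise. Write $\langle K,x\rangle$ for the closed interval with endpoints $K$ and $x$.

Let $Q$ be a law for $(X,Y)$. The first step fits the model outside the window, using the discrepancy
$$
\ell(\theta,Q)=\sup_{x\in I,\ y\in I\setminus N}\frac{\big|\mathbb E_Q[\mathbf 1_{\langle K,x\rangle}(X)\{F_\theta(X,y)-\mathbf 1(Y\le y)\}]\big|}{\omega(x)}.
$$
Let $\theta_Q$ minimize $\ell(\cdot,Q)$ over $\Theta$ to within $1/n$.

The second step compares the fitted and observed distributions inside the window. Fix $\varphi\in C_c^\infty(l-1,u+1)$ equal to $\psi'$ on $N$, and define
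$$
\begin{aligned}
\tau(A;\theta,Q)&=\int\varphi(y)\,\mathbb E_Q[\mathbf 1_A(X)\{F_\theta(X,y)-\mathbf 1(Y\le y)\}]\,dy,\\
\pi(A;\theta,Q)&=\mathbb E_Q[\mathbf 1_A(X)\{F_\theta(X,K)-\mathbf 1(Y<K)\}].
\end{aligned}\tag{5}
$$
At the true parameter and the true observed law, these equal (1). Write $\tau_Q(A)$ and $\pi_Q(A)$ for their values at $\theta=\theta_Q$. Let $\Delta_Q(A)$ be their ratio, clipped to $[0,\psi(u)-\psi(l)]$ and set to zero if the denominator vanishes.

Taking $Q$ to be the empirical law $P_n$ gives point estimates. Taking $Q=Q^*$, which puts $\mathrm{Dirichlet}(1,\dots,1)$ weights on the observations, gives draws from the Bayesian bootstrap posterior (Rubin 1981; Chamberlain and Imbens 2003). No model for the bunching distribution is needed.

### 4.2 Posterior Contraction and Optimality

**Theorem 3.** *Assume (C1)–(C4): the model holds with a known window and $\theta\in\Theta$, and $\nu\le M$ has a logarithm of locally bounded variation. Below, $Q$ is $P_n$ or $Q^*$, the set $A$ ranges over subintervals of $J$, and $C$ does not depend on $n$, $\theta$ or the manipulation.*

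*(a) We have*
$$
\mathbb E\sup_A|\tau_Q(A)-\tau(A)|\le Cn^{-1/2},\qquad \mathbb E\sup_A|\pi_Q(A)-\pi(A)|\le Cr_n.
$$
*In particular, the posteriors of $\tau$ and $\pi$ contract at rates $n^{-1/2}$ and $r_n$, uniformly in $A$.*

*(b) Under the crossing condition (C5), $\mathbb E|\Delta_Q(A)-\Delta(A)|\le Cr_n/\pi(A)$ whenever $\pi(A)>0$.*

*(c) For each $\alpha\in(0,1)$ and every $n$, there are confidence bands that cover all $\tau(A)$ and $\pi(A)$ simultaneously with probability at least $1-\alpha$. Their expected maximal widths are at most $Cn^{-1/2}/\alpha$ and $Cr_n/\alpha$.*

*(d) If the diffusion model fails but $\sup|F-F_\theta|\le\epsilon$ for some $\theta\in\Theta$, then $\mathbb E\sup_A|\tau_Q(A)-\tau(A)|\le C(n^{-1/2}+\epsilon)$.*

The rates in (a) and (b) cannot be improved.

**Theorem 4.** *Fix $\nu$ as in (C4) and an interval $A\subset J$ of positive length. For $\pi_0>0$, let $\mathcal P$ be the class of laws with this $\nu$ that satisfy (C1)–(C5) and $\pi(A)\ge\pi_0$. If $\pi_0$ is small enough, then as $n\to\infty$,*
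$$
\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E|\hat\tau-\tau(A)|\asymp n^{-1/2},
$$
$$
\inf_{\hat\pi}\sup_{\mathcal P}\mathbb E|\hat\pi-\pi(A)|\asymp\inf_{\hat\Delta}\sup_{\mathcal P}\mathbb E|\hat\Delta-\Delta(A)|\asymp n^{-(\beta+1)/(2\beta+5)}.
$$

The proofs are in Appendices A.5 and A.6. The rates differ because a narrow change in volatility near $K$ shifts counterfactual mass across the threshold while barely changing the data or mean spending.

## 5 Concluding Remarks

This study shows that, under diffusion dynamics and manipulation confined to a bounded window, one lagged outcome identifies heterogeneous threshold effects nonparametrically. Under the further conditions (C3) and (C4), added spending can be learned at the parametric rate, while the share of bunching customers cannot.

The main substantive assumption is that a single scalar diffusion, with a clock independent of lagged spending, describes the untreated transition. It is testable, because the symmetries in (3) restrict the observed law outside the window. The estimation results require bounded coefficients and a bounded range of subgroups, which Theorem 1 does not. We prove contraction of the posterior but not calibration of its credible sets, and the bands in Theorem 3 are constructed separately. We have not studied computation of the first step or finite-sample performance. These questions, and adaptation to $\beta$, remain open.

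## Appendix A: Technical Details

### A.1 Regularity conditions

- **(C1)** Almost surely, either $Y(1)=Y(0)$ or both lie in $N=[l,u]$, where $l<K<u$.
- **(C2)** $X$ has a positive density $\nu$. Given $X=x$, the variable $Y(0)$ has the law of $Z_T$, where $Z_0=x$, $Z$ has the generator $L$ in (2), and $T\in(0,\infty)$ is independent of $Z$ with a law free of $x$. The functions $\log m$ and $\log s$ are measurable and locally bounded. Both boundaries are natural:
$$
\int_0^{\pm\infty}s(x)\int_0^xm(z)\,dz\,dx=\int_0^{\pm\infty}m(x)\int_0^xs(z)\,dz\,dx=\infty.
$$
- **(C3)** For a fixed integer $\beta\ge6$ and a fixed $M\ge\beta+2$, the parameter $\theta=(a,b,\text{law of }T)$ lies in the class $\Theta$ defined by
$$
a\ge1/M,\qquad \max_{0\le j\le\beta}\big(\|a^{(j)}\|_\infty\vee\|b^{(j)}\|_\infty\big)\le M,\qquad \mathbb E[T+T^{-\beta}]\le M.
$$
Here $a,b\in C^\beta(\mathbb R)$, and we normalize $s(x)=\exp(-\int_0^xb/a)$ and $m=1/(as)$.
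- **(C4)** $\nu\le M$, and $\log\nu$ has bounded variation on bounded intervals.
- **(C5)** Almost surely, $Y(1)\ne Y(0)$ implies $Y(0)<K\le Y(1)$.

Throughout, $O=\mathbb R\setminus N$. The positive constants $c$ and $C$ may change from line to line. Subscripts $1$ and $2$ on $F$, $\bar F$ and $D$ denote partial derivatives.

### A.2 Proof of Theorem 1

We use the following facts about diffusions with natural boundaries (Borodin and Salminen 2002, Chapter II). The process is conservative and has a positive symmetric transition density $k_t(x,y)$ with respect to $m(y)dy$. For $\lambda>0$, the equation $Lf=\lambda f$ has a positive increasing solution $f_+$ and a positive decreasing solution $f_-$, each unique up to a constant and unbounded. Put $\hat f_\pm=\pm f_\pm'/s$. Both $f_+$ and $\hat f_+$ vanish at $-\infty$, and both $f_-$ and $\hat f_-$ vanish at $+\infty$. Finally,
$$
G_\lambda(x,y):=\int_0^\infty e^{-\lambda t}k_t(x,y)\,dt=\frac{f_+(x\wedge y)f_-(x\vee y)}{w_\lambda},\qquad w_\lambda=\hat f_+f_-+f_+\hat f_-.
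$$

Condition (C2) is symmetric in $m$ and $s$, so these facts also hold for the diffusion $\hat Z$ with generator $\hat L$. Let $q_t$ be its transition density with respect to $s(y)dy$. The next lemma is Siegmund duality. We include a proof because the coefficients are only measurable.

**Lemma 1.** *For $t>0$, $\mathrm P_x(Z_t\le y)=\mathrm P_y(\hat Z_t\ge x)$. Hence (3) holds with $k=\mathbb Ek_T$ and $q=\mathbb Eq_T$.*

*Proof.* Since $\hat f_\pm'=\pm\lambda mf_\pm$, the functions $\hat f_\pm$ are the positive monotone solutions for $\hat L$, and their Wronskian is $\lambda w_\lambda$. For $y\le x$, the Laplace transforms of the two probabilities are
$$
\frac{f_-(x)}{w_\lambda}\int_{-\infty}^yf_+m\qquad\text{and}\qquad\frac{\hat f_+(y)}{\lambda w_\lambda}\int_x^\infty\hat f_-s.
$$
Both equal $f_-(x)\hat f_+(y)/(\lambda w_\lambda)$. For $y>x$, the same calculation applies to the complementary events. Both probabilities are continuous in $t>0$, so they agree. ∎

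Consider two models with the same observed law, and mark the second with bars. Enlarge $N$ to contain both windows. By (C1), $\mathbf 1(Y\le y)=\mathbf 1(Y(0)\le y)$ for $y\in O$. Since $F$ is continuous in each argument by (3), we have $F=\bar F$ on $\mathbb R\times O$. Differentiating (3) gives, almost everywhere on $\mathbb R\times O$,
$$
k(x,y)m(y)=\bar k(x,y)\bar m(y),\qquad q(x,y)s(x)=\bar q(x,y)\bar s(x).\tag{A1}
$$

*Step 1: the generator outside the window.* On $O\times O$, the ratios $k/\bar k=\bar m(y)/m(y)$ and $q/\bar q=\bar s(x)/s(x)$ are symmetric. Hence $\bar m/m$ and $\bar s/s$ are almost everywhere constant on $O$. Multiplying $\bar m$ and $\bar s$ by constants only rescales time, which can be absorbed into $\bar T$. We may therefore assume that $\bar m=m$ and $\bar s=s$ on $O$. Then $k=\bar k$ almost everywhere on $\mathbb R\times O$.

*Step 2: the generator inside the window.* By Fubini's theorem, choose $y_-<l$ and $y_+>u$ such that $k(\cdot,y_\pm)=\bar k(\cdot,y_\pm)$ almost everywhere. Define the positive absolutely continuous functions
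$$
U_+(x)=F(y_+,x)=\int_{y_+}^\infty q(x,z)s(z)\,dz,\qquad U_-(x)=1-F(y_-,x)=\int_{-\infty}^{y_-}q(x,z)s(z)\,dz.
$$
Both integrals run over $z\in O$, so (A1) and Step 1 give
$$
sU_\pm=\bar s\,\bar U_\pm\quad\text{almost everywhere on }\mathbb R.\tag{A2}
$$
The first representation in (3) gives $U_\pm'/m=\pm k(\cdot,y_\pm)=\bar U_\pm'/\bar m$. Dividing by (A2), we obtain
$$
\frac{(\log U_\pm)'}{ms}=\frac{(\log\bar U_\pm)'}{\bar m\bar s}.\tag{A3}
$$
By (A2) and continuity, $U_+/U_-=\bar U_+/\bar U_-$. The logarithm of this ratio has a strictly positive derivative almost everywhere, because $U_+'>0>U_-'$. Subtracting the two identities in (A3) therefore gives $ms=\bar m\bar s$.

Now (A3) shows that $U_+/\bar U_+$ is constant. By (A2), this ratio is $\bar s/s$, which equals one on $O$. Thus $s=\bar s$ and $m=\bar m$ almost everywhere.

*Step 3: the clock.* The two models now have the same semigroup. On $L^2(m\,dx)$, the operator $B=\mathbb Ee^{TL}-\mathbb Ee^{\bar TL}$ is bounded and self-adjoint, and it commutes with $R=(1-L)^{-1}$. By Step 1, it annihilates every function that vanishes on $N$. The closure $\mathcal H$ of its range therefore consists of functions that vanish outside $N$, and $R\mathcal H\subset\mathcal H$.

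The kernel $G_1$ is bounded on $N\times N$, so $R$ is compact on $\mathcal H$. It is also self-adjoint and injective. If $\mathcal H\ne\{0\}$, there is a nonzero $f\in\mathcal H$ with $Rf=\mu f$ and $\mu\ne0$. This function solves $(f'/s)'=(1-1/\mu)mf$ and vanishes outside $N$. Uniqueness for linear ordinary differential equations forces $f=0$, a contradiction.

Hence $B=0$ and $F=\bar F$. Formula (5), evaluated at $F$ and the observed law, then gives $\tau(A)$ and $\pi(A)$. ∎

### A.3 Proof of Proposition 1

The construction is related to that of Cox, Hobson, and Obłój (2011). Let $T$ be standard exponential and let $H$ be the distribution function of $\nu_1$. Set
$$
\Gamma(x)=\int_{-\infty}^x(\nu_1-\nu_0),\qquad v(x)=\exp\int_0^x\frac{\Gamma}{H(1-H)},\qquad m=\frac{\nu_1}v,\qquad s=\frac v{H(1-H)}.
$$
Since $\Gamma$ has compact support, $v$ is bounded above and away from zero. On $(0,\infty)$ we thus have $s\ge c$ and $s(z)\int_z^\infty m\ge c$. By Fubini's theorem, $+\infty$ is natural, and the same argument applies at $-\infty$.

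Since $v'/s=\Gamma$, we have $v-Lv=\nu_0/m$, which is bounded. No nonzero combination of $f_+$ and $f_-$ is bounded, so this equation has only one bounded solution. Hence $v(y)=\int G_1(y,x)\nu_0(x)\,dx$. By symmetry of $G_1$, the density of $Y(0)$ is $mv=\nu_1$. ∎

### A.4 Proof of Theorem 2

**Lemma 2.** *The following hold uniformly over $\Theta$.*

*(i) On compact sets, $\log m$ and $\log s$ are bounded in $C^\beta$, $F$ is bounded in $C^5$, and $\partial_y^{\beta+1}F$ is bounded.*

*(ii) On compact sets, $F_2\ge c$ and $-F_1\ge c$.*

*(iii) Equation (4) holds.*

*(iv) $k(x,y)\to0$ as $|y|\to\infty$, uniformly for $x$ in a compact set.*

*Proof.* Let $p_t(x,y)=k_t(x,y)m(y)$ and $p=\mathbb Ep_T$. For each $t_1$, the classical estimates
$$
|\partial_x^i\partial_y^jp_t(x,y)|\le Ct^{-(1+i+j)/2}e^{-c(x-y)^2/t},\qquad p_t(x,y)\ge ct^{-1/2}e^{-C(x-y)^2/t}
$$
hold for $t\le t_1$ and $i+j\le\beta-1$, with constants depending only on $\beta,M,t_1$ (Friedman 1964, Chapter 9; Aronson 1968). The lower bound also holds for $\hat Z$. The Chapman–Kolmogorov equation shows that the same derivatives are uniformly bounded for $t\ge1$.

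Integrating these bounds against the law of $T$ gives the $C^5$ bound on $F$. Next, let $r=(t\wedge1)/2$ and differentiate
$$
a(x)\partial_x^2p_t(x,y)+b(x)\partial_xp_t(x,y)=\int p_r(x,z)\,L_zp_{t-r}(z,y)\,dz
$$
$\beta-2$ times in $x$. This gives $|\partial_x^\beta p_t|\le C(1+t^{-(\beta+1)/2})$. The bounds on $m$ and $s$ follow from their formulas. Since $F_2(x,y)=p(y,x)m(y)/m(x)$, part (i) follows.

By Markov's inequality, $T$ lies in a fixed compact subset of $(0,\infty)$ with probability at least $1/2$. The lower bounds and (3) then give (ii). By Lemma 1, $\mathrm P_x(Z_t\le y)$ solves the backward equation for $L$ in $x$ and for $\hat L$ in $y$. Equating the time derivatives and averaging over $T$ gives (iii).

For (iv), note that for $t_1\ge1$,
$$
m(x)k(x,y)=p(y,x)\le CM/t_1+\sup_{t\le t_1}p_t(y,x),
$$
with $C$ independent of $t_1$. Let $|y|\to\infty$ and then $t_1\to\infty$. ∎

**Preliminaries.** Let $I_0$ be a bounded open interval containing $[l-3,u+1]$ and all points within distance $1+M(u-l+4)$ of $J$. By Lemma 2, there are $c_0>0$ and $R>|l|+|u|+3$ such that, for all parameters and all $x\in I_0$,
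$$
k(x,y)\ge c_0\ \text{ for }y\in[l-2,u+2],\qquad k(x,y)\le c_0/2\ \text{ for }|y|\ge R.\tag{A4}
$$
Let $I$ be a compact interval containing $I_0$ and $[-R-2,R+2]$ in its interior $I^\circ$. Write $d=d_\omega$, $F=F_\theta$ and $\bar F=F_{\bar\theta}$.

If $G$ is compactly supported in $I^\circ\times(I\setminus N)$ and is $C^1$ in $x$, integration by parts gives
$$
\Big|\iint GD\Big|\le d\iint\omega(x)|\partial_xG|\le d\iint|\partial_xG|.\tag{A5}
$$

Fix $\chi_0\in C_c^\infty(u,u+1)$ with integral one. Multiply $\bar m$ and $\bar s$ by constants so that $\rho=\log(m/\bar m)$ and $\eta=\log(s/\bar s)$ satisfy $\int\chi_0\rho=\int\chi_0\eta=0$. These constants are bounded above and away from zero. The change leaves $\bar F$ fixed and rescales $\bar a,\bar b,\bar k,\bar q$. Thus (3), (4), Lemma 2 and (A4) remain valid with new constants.

Put $\delta a=a-\bar a$, $\delta b=b-\bar b$ and $W=L_x-\hat L_y$. Subtracting the two copies of (4) gives
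$$
WD=-\delta a(x)\bar F_{11}-\delta b(x)\bar F_1+\partial_y\{\delta a(y)\bar F_2\}-\delta b(y)\bar F_2.\tag{A6}
$$
Below, $W^*$ is the formal adjoint of $W$ with respect to Lebesgue measure.

**Step 1: the coefficients outside the window.** We claim that
$$
\Big|\int\zeta\,\delta a\Big|+\Big|\int\zeta\,\delta b\Big|\le Cd\,\|\zeta\|_{C^3}\qquad\text{for }\zeta\in C_c^3(I^\circ\setminus N).\tag{A7}
$$
By (3), $F_2(x,y)/F_2(y,x)=m(y)/m(x)$ and $F_1(x,y)/F_1(y,x)=s(x)/s(y)$. For $i=1,2$, write
$$
\log(F_i/\bar F_i)=H^{(i)}D_i,\qquad H^{(i)}=\int_0^1\{tF_i+(1-t)\bar F_i\}^{-1}dt.
$$
By Lemma 2, $H^{(i)}$ is bounded in $C^4(I\times I)$. We obtain
$$
\begin{aligned}
\rho(y)-\rho(x)&=(H^{(2)}D_2)(x,y)-(H^{(2)}D_2)(y,x),\\
\eta(x)-\eta(y)&=(H^{(1)}D_1)(x,y)-(H^{(1)}D_1)(y,x).
\end{aligned}
$$
Multiply by $\chi_0(x)\zeta(y)$ and integrate. With $\Xi(x,y)=\chi_0(x)\zeta(y)-\chi_0(y)\zeta(x)$, this gives
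$$
\int\zeta\rho=\iint\Xi H^{(2)}D_2,\qquad\int\zeta\eta=-\iint\Xi H^{(1)}D_1.
$$
One integration by parts and (A5) bound both quantities by $Cd\|\zeta\|_{C^2}$. The claim now follows from
$$
\delta a=-(\rho+\eta)\,\bar a\int_0^1e^{-t(\rho+\eta)}dt,\qquad\delta b=-a\eta'-\delta a\,(\log\bar s)',
$$
because all the multiplying factors are bounded in $C^3(I)$.

**Step 2: the coefficients on all of $I_0$.** Define
$$
\mathcal N(\zeta)=\|\zeta\|_1+\sum_{j=1}^3\int\omega|\zeta^{(j)}|.
$$
Since $\omega\le1$, multiplication by a function bounded in $C^3$ increases $\mathcal N$ by at most a constant factor. We claim that
$$
\Big|\int\zeta\,\delta a\Big|+\Big|\int\zeta\,\delta b\Big|\le Cd\,\mathcal N(\zeta)\qquad\text{for }\zeta\in C_c^3(I_0).\tag{A8}
$$

Choose a smooth compactly supported $g_+$ that rises monotonically from $0$ to $1$ on $[u+1,u+2]$, equals $1$ on $[u+2,R]$, and falls monotonically to $0$ on $[R,R+1]$. Choose $g_-$ likewise, rising on $[-R-1,-R]$ and falling on $[l-2,l-1]$. Put
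$$
E_\pm(x)=\int\bar F(x,y)g_\pm(y)\bar s(y)\,dy.
$$
On $I_0$, Lemma 2(ii) gives $E_\pm'\le-c$. By (3) and (4), $\bar s(y)\bar L_x\bar F=\partial_y\bar k$, so
$$
\bar LE_\pm(x)=-\int g_\pm'(y)\bar k(x,y)\,dy.
$$
Hence (A4) gives $\bar LE_+\le-c$ and $\bar LE_-\ge c$. These signs imply
$$
\bar a\,(E_+''E_-'-E_-''E_+')=(\bar LE_+)E_-'-(\bar LE_-)E_+'\ge c.\tag{A9}
$$

Now integrate (A6) against $\zeta(x)g_\pm(y)\bar s(y)$. On the left, move $W$ onto the test function and apply (A5), which gives the bound $Cd\,\mathcal N(\zeta)$. For the last two terms on the right, fix $x$ and apply (A7) in $y$, with the test functions $(g_\pm\bar s)'\bar F_2$ and $g_\pm\bar s\bar F_2$. Their total is at most $Cd\|\zeta\|_1$. Therefore
$$
\Big|\int\zeta\,(\delta a\,E_\pm''+\delta b\,E_\pm')\Big|\le Cd\,\mathcal N(\zeta).
$$
By (A9) and Cramer's rule, $\delta a$ and $\delta b$ are combinations of the two functions $\delta a\,E_\pm''+\delta b\,E_\pm'$ with coefficients bounded in $C^3(I_0)$. This proves (A8).

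**Step 3: the adjoint wave equation.** By mollification, it suffices to treat smooth $w$ supported within distance one of $J$. Put $\Lambda=\|w'\|_1\|\varphi\|_1$. Treating $y$ as time, solve
$$
W^*V=w(x)\varphi(y),\qquad V=0\ \text{ for }y\ge u+1,\tag{A10}
$$
backward to $y=l-3$. This equation is strictly hyperbolic, with $C^4$ coefficients and propagation speed $\{a(x)/a(y)\}^{1/2}\le M$. It has a $C^3$ solution whose support in $x$ lies in a compact subset of $I_0$ (Courant and Hilbert 1962, Chapter V). We need the estimate
$$
\sup\big(|V|+|V_x|+|V_y|\big)+\sup_y\int|V_{xy}|\,dx\le C\Lambda.\tag{A11}
$$

To prove it, use the commuting vector fields $\mathsf X=a(x)^{1/2}\partial_x$ and $\mathsf Y=a(y)^{1/2}\partial_y$, and put $V^\pm=(\mathsf Y\pm\mathsf X)V$. Equation (A10) becomes
$$
(\mathsf Y\mp\mathsf X)V^\pm=-w\varphi+\alpha_0V+\alpha_+V^++\alpha_-V^-,\qquad\mathsf YV=\tfrac12(V^++V^-),
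$$
with coefficients $\alpha_0,\alpha_\pm$ bounded in $C^1$. Apply $\mathsf X$ to the first pair of equations and use $\mathsf XV=(V^+-V^-)/2$. This gives a closed system of transport equations for $V$, $V^\pm$ and $\mathsf XV^\pm$, with bounded coefficients and Lipschitz velocities.

Let $\Phi(y)$ be the sum of the $L^1(dx)$ norms of these five functions. Integration along characteristics gives
$$
\Phi(y)\le C\int_y^{u+1}\{\Phi(t)+\|w'\|_1|\varphi(t)|\}\,dt.
$$
Gronwall's inequality yields $\Phi\le C\Lambda$. This implies (A11), since a compactly supported function is bounded by the $L^1$ norm of its derivative.

**Step 4: continuation into the window.** Let $\chi(y)$ be smooth, equal to $0$ for $y\le l-3$ and to $1$ for $y\ge l-2$. Since $\chi=1$ on the support of $\varphi$,
$$
\iint w\varphi D=\iint V\,W(\chi D)=\iint\chi V\,WD+\iint D\big\{\partial_y(2a(y)\chi'V)-V\hat L\chi\big\}.
$$
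The last integrand is supported in $y\in[l-3,l-2]$, outside the window. By (A5) and (A11), its integral is at most $Cd\Lambda$ in absolute value. By (A6), the other term equals
$$
-\int(\zeta_1+\zeta_3)\,\delta a-\int(\zeta_2+\zeta_4)\,\delta b,
$$
where
$$
\begin{aligned}
\zeta_1(x)&=\int\chi V\bar F_{11}\,dy,&\zeta_2(x)&=\int\chi V\bar F_1\,dy,\\
\zeta_3(y)&=\int\partial_y(\chi V)\bar F_2\,dx,&\zeta_4(y)&=\int\chi V\bar F_2\,dx.
\end{aligned}
$$
All four functions have compact support in $I_0$. In view of (A8), it remains to bound $\mathcal N(\zeta_i)$.

Say that $S(y)=\int(VG+V_yH)\,dx$ has *order* $r$ if $G$ is bounded in $C^{r-1}$ and $H$ is bounded in $C^r$. By (A11), $|S|\le C\Lambda$ when $r\ge1$. Suppose that $2\le r\le4$. Differentiate $S$, eliminate $V_{yy}$ using (A10), and integrate by parts in $x$. With $a$ and $b$ evaluated at $y$, the result is
$$
S'=\int\Big[V\Big\{G_y+\frac{L_xH-b'H}a\Big\}+V_y\Big\{G+H_y-\frac{(a'+b)H}a\Big\}\Big]dx-\frac{\varphi}a\int wH\,dx.
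$$
The first integral has order $r-1$. The functions $\zeta_3$ and $\zeta_4$ have order $4$, so we can apply this identity three times. They are therefore $C^3$, bounded by $C\Lambda$, and satisfy
$$
|\zeta_i^{(j)}|\le C\Lambda+C\|w'\|_1\big(|\varphi|+|\varphi'|+|\varphi''|\big),\qquad i=3,4,\quad j\le3.
$$

Exchange the roles of $x$ and $y$ for functions of the form $\int(VG+V_xH)\,dy$. There are no boundary terms, because $\chi$ vanishes below $l-3$ and $V$ vanishes above $u+1$. The source term in the derivative is now $a(x)^{-1}w(x)\int\varphi H\,dy$. The functions $\zeta_1$ and $\zeta_2$ have order $4$ with $H=0$, so this term first appears in their second derivatives. Hence they are $C^3$ and
$$
|\zeta_i^{(j)}|\le C\Lambda+C\|\varphi\|_1|w'|,\qquad i=1,2,\quad j\le3.
$$
Together, these bounds give
$$
\sum_{i=1}^4\mathcal N(\zeta_i)\le C\|w'\|_1\Big\{\|\varphi\|_1+\int\omega(|\varphi'|+|\varphi''|)\Big\}.
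$$
Applying (A8) completes the proof. ∎

### A.5 Proof of Theorem 3

Let $P$ be the observed law and $\theta_0$ the true parameter. The discrepancy and the functionals (5) are continuous in $F_\theta$ for the uniform norm on $I\times I$. Working with a countable dense subset therefore makes $\theta_Q$ measurable.

For a signed measure $\mu$ on $\mathbb R^2$, define
$$
\|\mu\|=\sup_B|\mu(B)|+h^{-1/2}\sup_{B\subset[K-h,K+h]\times\mathbb R}|\mu(B)|,
$$
where $B$ ranges over products of intervals.

*Sampling error.* For a VC class of functions with envelope $H$, the expected supremum of the centered sample mean is at most $C(\mathbb EH^2/n)^{1/2}$ (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). The strip $|x-K|\le h$ has probability at most $2Mh$. Hence
$$
\mathbb E\|P_n-P\|\le C_0n^{-1/2},\tag{A12}
$$
where $C_0$ depends only on $M$.

Write the Dirichlet weights as $\xi_i/(n\bar\xi)$, with independent standard exponential $\xi_i$. Then
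$$
\bar\xi\,(Q^*-P_n)=\frac1n\sum_i(\xi_i-1)\delta_{(X_i,Y_i)}-(\bar\xi-1)P_n.
$$
The same maximal inequality applies to the first term, with envelopes multiplied by $|\xi-1|$. The second term has expected norm at most $Cn^{-1/2}$. Since $\bar\xi$ has mean one and is independent of the weights and the data, $\mathbb E\|Q^*-P\|\le Cn^{-1/2}$.

*A deterministic bound.* The function $F_\theta(\cdot,y)$ is monotone with values in $[0,1]$, so it is an average of indicators of half-lines. Thus, for every $\theta$, $Q$ and $A$,
$$
\begin{aligned}
|\ell(\theta,Q)-\ell(\theta,P)|&\le2\|Q-P\|,\\
|\pi(A;\theta,Q)-\pi(A;\theta,P)|&\le2\|Q-P\|,\\
|\tau(A;\theta,Q)-\tau(A;\theta,P)|&\le2\|\varphi\|_1\|Q-P\|.
\end{aligned}\tag{A13}
$$
Let $D=F_\theta-F_{\theta_0}$. By (C1), $\ell(\theta_0,P)=0$, and $|\int_K^x\nu(t)D(t,y)dt|\le\omega(x)\ell(\theta,P)$ for $x\in I$ and $y\in I\setminus N$. The function $1/\nu$ has bounded variation on $I$, and $\omega$ is nondecreasing in $|x-K|$. Integration by parts therefore gives $d_\omega\le C\ell(\theta,P)$.

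Apply Theorem 2 with $w=\nu\mathbf 1_A$, whose variation is bounded uniformly in $A$. Combining it with (A13) gives
$$
\sup_A|\tau(A;\theta,Q)-\tau(A)|\le C\{\ell(\theta,Q)+\|Q-P\|\}.\tag{A14}
$$

For $\pi$, take $\varphi_0\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\beta$. Put $\varphi_h(y)=h^{-1}\varphi_0((y-K)/h)$. By Lemma 2(i) and Taylor's theorem,
$$
\Big|\int\varphi_h(y)D(x,y)\,dy-D(x,K)\Big|\le Ch^{\beta+1}\qquad\text{for }x\in J.
$$
Also, $\|\varphi_h\|_1+\int\omega(|\varphi_h'|+|\varphi_h''|)\le Ch^{-3/2}$. Theorem 2 and (A13) now give
$$
\sup_A|\pi(A;\theta,Q)-\pi(A)|\le Ch^{-3/2}\{\ell(\theta,Q)+\|Q-P\|\}+Ch^{\beta+1}.\tag{A15}
$$

*Part (a).* By (A13), $\ell(\theta_Q,Q)\le\ell(\theta_0,Q)+1/n\le2\|Q-P\|+1/n$. Substitute this into (A14) and (A15), take expectations, and use $h^{-3/2}n^{-1/2}=r_n$. By Markov's inequality, the expected posterior probability of an error exceeding $t$ times the stated rate is at most $C/t$.

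*Part (b).* We omit $A$ from the notation. If $|\pi_Q-\pi|\le\pi/2$, the error is at most $2(|\tau_Q-\tau|+\Delta|\pi_Q-\pi|)/\pi$. Otherwise, clipping bounds it by $2\{\psi(u)-\psi(l)\}|\pi_Q-\pi|/\pi$. Now apply (a).

*Part (c).* Let $z=C_0/(\alpha\sqrt n)$ and $\Theta_n=\{\theta:\ell(\theta,P_n)\le2z\}$. Take the convex hulls of the values $\tau(A;\theta,P_n)$ and $\pi(A;\theta,P_n)$ over $\Theta_n$. Widen them on each side by $2z\|\varphi\|_1$ and $2z$, respectively. By (A12), the event $\|P_n-P\|\le z$ has probability at least $1-\alpha$. On this event, (A13) shows that $\theta_0\in\Theta_n$ and that all the intervals cover. Their widths are bounded by (A14) and (A15).

*Part (d).* Let $\theta_0$ be the approximating parameter. Then $\ell(\theta_0,P)\le C\epsilon$ and $|\tau(A;\theta_0,P)-\tau(A)|\le C\epsilon$. Moreover, $d_\omega\le C\{\ell(\theta,P)+\ell(\theta_0,P)\}$. The argument for (a) applies with an additional term $C\epsilon$. ∎

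### A.6 Proof of Theorem 4

The upper bounds follow from Theorem 3. For the lower bounds, we use the two-point method (Tsybakov 2009, Theorem 2.2). If two observed laws have $\chi^2$-divergence at most $C/n$, the minimax absolute error is at least a constant times the difference between their targets.

*Two counterfactuals.* Let $T$ have the gamma law with shape $\beta+1$ and rate one, so that $\mathbb E[T+T^{-\beta}]\le\beta+2$. Then
$$
k=\frac{(-1)^\beta}{\beta!}\,\partial_\lambda^\beta G_\lambda\Big|_{\lambda=1}.\tag{A16}
$$
Model $0$ has $m=s=1$. With $\kappa=\sqrt\lambda$, its Green function is $G^0_\lambda=e^{-\kappa|x-y|}/(2\kappa)$. Hence $k^0$ is $e^{-|x-y|}$ times a polynomial in $|x-y|$ of degree $\beta$ with positive coefficients. It is $C^2$, since its Fourier transform is $(1+\xi^2)^{-\beta-1}$. Consequently,
$$
k^0\asymp(1+|x-y|)^\beta e^{-|x-y|},\qquad|\partial_yk^0|+|\partial_y^2k^0|\le Ck^0.\tag{A17}
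$$

Fix $\gamma_0\in C_c^\infty(-1,1)$ with $\gamma_0'(0)=1$, and put $\gamma(x)=\varepsilon h^{\beta+2}\gamma_0((x-K)/h)$. Model $1$ has $s=1$ and $m=1+\gamma''$. It belongs to $\Theta$ for a small fixed $\varepsilon>0$. Take $n$ large enough that $[K-h,K+h]\subset(l,u)$.

*Comparison of the kernels.* Let $\lambda$ be complex with $|\lambda-1|\le1/2$. In model $1$, write $f_+(x)=e^{\kappa x}v(x)$, with $v=1$ to the left of $K-h$. Then $v''+2\kappa v'=\lambda\gamma''v$, or equivalently
$$
v(x)=1+\lambda\int_{-\infty}^xB(x-z)\gamma''(z)v(z)\,dz,\qquad B(t)=\frac{1-e^{-2\kappa t}}{2\kappa}.
$$
The functions $B$ and $B''$ are bounded on $[0,\infty)$, and $\|\gamma''\|_1=O(h^{\beta+1})$. Hence $v=1+O(h^{\beta+1})$ uniformly. Substitute this back and integrate by parts twice, using $B(0)=0$ and $B'(0)=1$. We obtain
$$
v(x)=1+\lambda\gamma(x)+O(\|\gamma\|_1+h^{2\beta+2})=1+\lambda\gamma(x)+O(h^{\beta+3}).
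$$
The same expansion holds for $e^{\kappa x}f_-(x)$, normalized to equal one to the right of $K+h$. The Wronskian is $2\kappa v(\infty)$.

Thus $G^1_\lambda/G^0_\lambda-1$ is analytic in $\lambda$ and is $O(|\gamma(x)|+|\gamma(y)|+h^{\beta+3})$. By Cauchy's estimates, so are its first $\beta$ derivatives at $\lambda=1$. Leibniz's rule, (A16) and (A17) then give, uniformly on $\mathbb R^2$,
$$
k^1(x,y)=k^0(x,y)\big\{1+O(|\gamma(x)|+|\gamma(y)|+h^{\beta+3})\big\}.\tag{A18}
$$

The conditional densities of $Y(0)$ are $p^0=k^0$ and $p^1=k^1\{1+\gamma''(y)\}$. Let $S^i(x)=\int_Np^i(x,y)\,dy$. For any fixed $f\in C^2(N)$, we have $\int fk^0\gamma''dy=\int\partial_y^2(fk^0)\gamma\,dy$. Therefore (A17) and (A18) imply
$$
\Big|\int_Nf\,(p^1-p^0)\,dy\Big|\le C\,S^0(x)\{|\gamma(x)|+h^{\beta+3}\}.\tag{A19}
$$

*The manipulation.* On $y\in[K,u]$, put $g(x,y)=k^0(x,y)/\int_K^uk^0(x,z)dz$. By (A17), $S^0g\ge(1+c)k^0$ there, uniformly in $x$. Also, $S^1/S^0\to1$ and $p^1/p^0\to1$ uniformly. For large $n$, the function $S^ig-p^i$ is thus nonnegative on $[K,u]$, and its integral is $\int_l^Kp^i\,dy$.

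In model $i$, move every customer with $Y(0)\in[l,K)$ to a draw from the density proportional to $S^ig-p^i$. Leave all other customers unchanged. Conditions (C1) and (C5) hold. The observed conditional density is $p^i$ on $O$, zero on $[l,K)$, and $S^ig$ on $[K,u]$.

By (A18), and by (A19) with $f=1$, the observed likelihood ratio is $1+O(|\gamma(x)|+h^{\beta+3})$. Since $\nu\le M$,
$$
\chi^2\le C\Big(\int\gamma^2+h^{2\beta+6}\Big)\le Ch^{2\beta+5}=C/n.
$$

*Separation.* We have $\pi^i(A)=\int_A\nu(x)\int_l^Kp^i\,dy\,dx$. One integration by parts and (A18) give
$$
\pi^1(A)-\pi^0(A)=\gamma'(K)\int_A\nu(x)k^0(x,K)\,dx+O(h^{\beta+2})\asymp h^{\beta+1}.
$$
On the other hand,
$$
\tau^i(A)=\int_A\nu(x)\Big\{S^i(x)\int_K^u\psi g\,dy-\int_N\psi p^i\,dy\Big\}dx.
$$
Applying (A19) with $f=1$ and $f=\psi$ gives $\tau^1(A)-\tau^0(A)=O(h^{\beta+2})$. The numbers $\tau^0(A)$ and $\pi^0(A)$ are positive and do not depend on $n$. Hence $|\Delta^1(A)-\Delta^0(A)|\asymp h^{\beta+1}$. If $\pi_0\le\pi^0(A)/2$, both models lie in $\mathcal P$ for large $n$. This proves the lower bounds for $\pi(A)$ and $\Delta(A)$.

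Finally, keep the counterfactual of model $0$, but move each eligible customer only with probability $t$. The observed laws for $t=1/2$ and $t=1/2+n^{-1/2}$ have a likelihood ratio within $2n^{-1/2}$ of one, so $\chi^2\le4/n$. Both models lie in $\mathcal P$, and their values of $\tau(A)$ differ by $n^{-1/2}\tau^0(A)$. This proves the lower bound for $\tau(A)$. ∎
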